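# SECANT PRECONDITIONERS FOR THE INEXACT NEWTON METHOD WITH AN ARBITRARY NONSINGULAR INITIAL PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secant updates of a preconditioner along the inexact Newton iteration, for systems whose Jacobian is Lipschitz continuous and may be nonsymmetric or indefinite. Bergamaschi, Bru, Martínez and Putti proved that Broyden's update keeps the preconditioned Jacobians near the identity if the initial guess and the initial preconditioner are accurate enough. We define a rank-two secant update, which uses transposed matrix-vector products, for which the initial preconditioner need only be nonsingular. If the inverse Jacobians at the iterates are bounded, no singular value of the right-preconditioned Jacobian moves away from one, and its Frobenius distance from the identity does not grow, except by amounts controlled by the length of the Newton path. Near a regular solution, a second update per step in a random direction makes this distance tend to zero almost surely. For Broyden's update in dimension at least two, we find the optimal worst-case local constant and characterize the initial preconditioners for which it is finite.

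**Key words.** secant update, updating preconditioners, inexact Newton method, bounded deterioration, singular values

**AMS subject classifications.** 65F08, 65F10, 65H10

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ have a Lipschitz continuous Jacobian $J(x)$, and let $x^*$ be a solution of $F(x)=0$ at which $J_*=J(x^*)$ is nonsingular. The inexact Newton method [6] sets $x_{k+1}=x_k+s_k$, where

$$\|J_ks_k+F(x_k)\|\le\eta_k\|F(x_k)\|,\qquad J_k=J(x_k).\tag{1.1}$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$, and $\kappa=\sigma_1/\sigma_n$.

For large problems, $s_k$ is computed by a Krylov method with a preconditioner $P_k\approx J_k^{-1}$. A low-rank correction of $P_k$ is usually much cheaper than a new preconditioner. Bergamaschi, Bru, Martínez and Putti [2] take $P_k=B_k^{-1}$ and use Broyden's update

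$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{s_k^Ts_k},\qquad y_k=F(x_{k+1})-F(x_k).\tag{1.2}$$

Their main result [2, Theorem 3.6] states that

$$\|I-P_kJ_k\|\le C\quad\text{for all }k\tag{1.3}$$

holds with any prescribed $C>0$, provided that $x_0$ is close enough to $x^*$ and $B_0$ is close enough to $J_*$. They name a bound tending to zero with $k$ as the ideal.

The hypothesis on $B_0$ is restrictive, and we first determine how far it can be weakened for (1.2). Let $n\ge2$ and $\theta=\|J_*^{-1}B_0-I\|$. As $x_0\to x^*$, the best constant in (1.3) that is valid for all $F$ with the given $J_*$ is $\theta/(1-\theta)$ if $\theta<1$. There is no such constant if $\theta\ge1$ (Theorem 3.1). The condition $\theta<1$ requires every eigenvalue of $P_0J_*$ to have real part above $1/2$. For comparison, the smallest eigenvalue reported in [3] for a Poisson matrix with the IC(0) preconditioner is $8.5\cdot10^{-4}$.

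Our main result removes the hypothesis by changing the update. We construct a secant update of rank at most two, for right preconditioning, that uses one product with $J_{k+1}^T$ and one with $P_k^T$. Suppose that the matrices $J_k^{-1}$ are bounded. Then, for **every nonsingular** $P_0$ and all $i$ and $k$,

$$e^{-\Theta_k}\min\{1,\sigma_i(J_0P_0)\}\le\sigma_i(J_kP_k)\le e^{\Theta_k}\max\{1,\sigma_i(J_0P_0)\},$$

$$\|I-J_kP_k\|_F\le e^{\Theta_k}\|I-J_0P_0\|_F+(e^{\Theta_k}-1)\sqrt n$$

(Theorem 3.5). Here $\Theta_k$ is the path length $\sum_{j<k}\|s_j\|$ times a constant that involves neither $P_0$ nor $n$. The point $x_0$ need not be near $x^*$. If it is, and $\eta_k\le\eta<1$, then $\Theta_k=O(\|x_0-x^*\|)$ uniformly in $k$ and $P_0$. In that case one more update per step, in a random direction, gives $\|I-P_kJ_k\|\to0$ almost surely and preserves both bounds (Theorem 3.7).

Secant preconditioners go back to J. M. Martínez [13]. For symmetric positive definite Jacobians, (1.3) was extended to the BFGS update in [1], again for accurate $P_0$, and SR1 updates are analyzed in [3]. For a fixed positive definite matrix, updates that do not spread the spectrum are well known [7], [9]. In the nonsymmetric case, the explicit estimates for Broyden's methods in [11] assume a small initial matrix error. So do those for the greedy and random variants in [18], whose matrices converge to $J_*$. The inverse Broyden update controls $\|I-J_*P_k\|_F$ for any $P_0$, but it can approach singular matrices (Remark 5.1). Singularity can be avoided by damping the update [14] or by choosing a suitable rank-one formula [10]. Damping combined with restarts gives a bound on the inverses that is exponential in $n$ [19]. Transposed Jacobian products appear in the updates of [12], [17]. We know of no earlier secant update for nonsymmetric systems that preserves the conditioning of an arbitrary nonsingular initial preconditioner.

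Section 2 constructs the update and Section 3 proves the bounds. Section 4 describes the implementation. Section 5 contains the examples that prove sharpness for Broyden's update and explain the need for rank two and for Jacobian information. Conclusions are drawn in Section 6.

## 2. Preconditioning by a rank-two update

Let $P$ and $J$ be nonsingular, let $y\ne0$ and $s$ be given, and put $M=JP$ and $v=y/\|y\|$. We look for $P_+$ satisfying the secant condition $P_+y=s$. When $y=Js$, this says that $JP_+v=v$.

The inverse Broyden update imposes this condition and leaves $M$ unchanged on $v^\perp$. The result is nearly singular when the image of $v^\perp$ nearly contains $v$. To prevent this, set

$$\mu=\|M^Tv\|,\qquad q=M^Tv/\mu .$$

The matrix $M$ maps $q^\perp$ onto $v^\perp$, so we first carry $v^\perp$ isometrically onto $q^\perp$.

Let $c=v^Tq$ and $t=\sqrt{1-c^2}$. If $t>0$, define

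$$a=(q-cv)/t,\qquad b=ca-tv.\tag{2.1}$$

Then $\{v,a\}$ and $\{q,b\}$ are orthonormal bases of the same plane. If $t=0$, put $a=b=0$. Choose $\varepsilon=1$ if $a^TMb\ge0$ and $\varepsilon=-1$ otherwise, and let

$$W=I-vv^T-aa^T+\varepsilon\,ba^T .$$

For both $t>0$ and $t=0$,

$$vv^T+aa^T=qq^T+bb^T,\qquad W^TW=I-vv^T,\qquad WW^T=I-qq^T.\tag{2.2}$$

The update is

$$\mathcal U(P,J,s,y)=PW+\frac{sv^T}{\|y\|}=P+\frac{(s-Py)y^T}{y^Ty}+P(\varepsilon b-a)a^T.\tag{2.3}$$

It consists of the inverse Broyden update and one further rank-one term. It satisfies the secant condition because $Wv=0$.

Along the nonlinear iteration we put $\bar y_k=F(x_{k+1})-F(x_k)$ and

$$P_{k+1}=\mathcal U(P_k,J_{k+1},s_k,y_k),\qquad y_k=\begin{cases}\bar y_k&\text{if }\|J_{k+1}s_k-\bar y_k\|\le\frac12\|\bar y_k\|,\\ J_{k+1}s_k&\text{otherwise.}\end{cases}\tag{2.4}$$

If $J_{k+1}$ is nonsingular and $s_k\neq0$, then $y_k\ne0$. The second case is a safeguard for long steps and never occurs near the solution. When $s_k=0$, the updates (1.2) and (2.4) are skipped.

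REMARK 2.1. *Let $H=PP^T$, $g=J^Ty$ and $P_+=\mathcal U(P,J,s,y)$. By (2.2),*

$$P_+P_+^T=H-\frac{Hgg^TH}{g^THg}+\frac{ss^T}{y^Ty}.$$

*For $y=Js$ this is the DFP update for $J^TJ$, and part (a) of Lemma 3.2 below is a form of Fletcher's eigenvalue theorem [7]. Factored symmetric updates, including orthogonal transformations of the factor, are classical [4], [16]. The new ingredient is the choice of the factor. It satisfies the nonsymmetric secant condition, and the sign $\varepsilon$ prevents $\|I-JP\|_F$ from increasing.*

## 3. Convergence analysis

We use the *standard assumptions*:

1. $F(x^*)=0$ for a point $x^*$ of an open convex set $\Omega$.
2. $\|J(x)-J(x')\|\le\gamma\|x-x'\|$ for $x,x'\in\Omega$.
3. $J_*$ is nonsingular. We write $\alpha=\|J_*^{-1}\|$.

Fix $0\le\eta<r<1$. By [6, Theorem 2.3], there is $\delta>0$ such that every sequence satisfying (1.1) with $\eta_k\le\eta$ and $\|x_0-x^*\|<\delta$ obeys $\|J_*(x_{k+1}-x^*)\|\le r\|J_*(x_k-x^*)\|$. After reducing $\delta$, all iterates lie in $\Omega$ and

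$$\alpha\gamma\|x_k-x^*\|\le\omega r^k,\qquad \omega:=\alpha\gamma\,\kappa(J_*)\|x_0-x^*\|\le\tfrac16 .\tag{3.1}$$

We call this the *local setting*. The radius $\delta$ does not depend on the preconditioners.

We begin with the sharp form of (1.3) for Broyden's update. Part (a) is a bounded deterioration argument based on a known identity [18, Proposition 1]. Part (b) shows that its limiting constant is optimal for each pair $J_*,B_0$.

THEOREM 3.1. *Let $B_k$ be given by (1.2), and let $\theta=\|J_*^{-1}B_0-I\|$.*

*(a) In the local setting, suppose that $\bar\theta:=\big(\theta^2+\omega^2/(1-r^2)\big)^{1/2}<1$. Then every $B_k$ is nonsingular and*

$$\|I-B_k^{-1}J_k\|\le\frac{\bar\theta+\omega r^k}{1-\bar\theta}.$$

*(b) Let $n\ge2$, and let $J_*$ and $B_0$ be any nonsingular matrices. Let $C>0$, with $C<\theta/(1-\theta)$ if $\theta<1$. There are a quadratic map $F$ with $F(0)=0$ and $J(0)=J_*$, an index $m$, and starting points arbitrarily near $0$ for which exact Newton steps give the following: either $B_m$ is singular, or $I-B_m^{-1}J_m$ has spectral radius greater than $C$.*

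*Proof.* Put $D_k=J_*^{-1}B_k-I$ and $\hat s_k=s_k/\|s_k\|$. Formula (1.2) becomes

$$D_{k+1}=D_k(I-\hat s_k\hat s_k^T)+f_k\hat s_k^T,\qquad f_k=J_*^{-1}\int_0^1\big(J(x_k+\tau s_k)-J_*\big)\hat s_k\,d\tau.\tag{3.2}$$

Hence $D_{k+1}D_{k+1}^T=D_k(I-\hat s_k\hat s_k^T)D_k^T+f_kf_k^T$, and $\|D_{k+1}\|^2\le\|D_k\|^2+\|f_k\|^2$. By (3.1), $\|f_k\|\le\omega r^k$, so $\|D_k\|\le\bar\theta$. Part (a) now follows from

$$I-B_k^{-1}J_k=(I+D_k)^{-1}\big(D_k+J_*^{-1}(J_*-J_k)\big).$$

Part (b) is proved in Section 5.1. □

With $A=B_0^{-1}J_*$, the condition $\theta<1$ says that $\|z-Az\|<\|Az\|$ for all $z\neq0$. It therefore holds exactly when $A+A^T-I$ is positive definite. If $A+A^T$ is indefinite, no rescaling of $B_0$ can achieve it.

We turn to the update (2.3). The first lemma treats a fixed Jacobian. For nonsingular $M$ define

$$\psi(M)=\sum_{i=1}^n\big(\sigma_i(M)^2-1-2\log\sigma_i(M)\big)\ge0,\qquad \Phi(M)=\|I-M\|_F^2+\psi(M).$$

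Up to a constant, $\psi$ is the function of Byrd and Nocedal [5] evaluated at $MM^T$.

LEMMA 3.2. *Let $M$ be nonsingular, let $v$ be a unit vector, and put $\widehat M=MW+vv^T$, with $W$ as in Section 2. Then $v^T\widehat M=v^T$, and:*

*(a) $\sigma_i(\widehat M)$ lies between $\sigma_i(M)$ and $1$ for every $i$;*

*(b) $\|I-\widehat M\|_F^2\le\|I-M\|_F^2-\|q-Mq\|^2$;*

*(c) if $L\ge\max\{1,\|M\|\}$, then $\Phi(\widehat M)\le\Phi(M)-\|v-Mv\|^2/(5L^2)$.*

*Proof.* By (2.2), $v^TMW=\mu q^TW=0$. Thus $v^T\widehat M=v^T$ and

$$\widehat M^T\widehat M=W^TM^TMW+vv^T.\tag{3.3}$$

(a) By (2.2) and (3.3), the singular values of $\widehat M$ are $1$ and the singular values $\tau_1\ge\dots\ge\tau_{n-1}$ of the restriction of $M$ to $q^\perp$. Put $\tau_0=\infty$ and $\tau_n=0$. Cauchy's interlacing theorem gives $\sigma_i(M)\in[\tau_i,\tau_{i-1}]$. The $i$th largest of the numbers $1,\tau_1,\dots,\tau_{n-1}$ is the point of this interval nearest to $1$. It therefore lies between $\sigma_i(M)$ and $1$.

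(b) From (2.2) and (3.3),

$$\|M\|_F^2-\|\widehat M\|_F^2=\|Mq\|^2-1.\tag{3.4}$$

Since $v^TMb=\mu q^Tb=0$, we have $b^TMb=c\,a^TMb$. Writing $W=I-qq^T-bb^T+\varepsilon ba^T$, we obtain

$$\operatorname{tr}\widehat M-\operatorname{tr}M=1-q^TMq+(\varepsilon-c)\,a^TMb .$$

Together with (3.4) and $\|I-M\|_F^2=n-2\operatorname{tr}M+\|M\|_F^2$, this gives

$$\|I-M\|_F^2-\|I-\widehat M\|_F^2=\|q-Mq\|^2+2(\varepsilon-c)\,a^TMb .$$

The last term is nonnegative, because $\varepsilon a^TMb=|a^TMb|$ and $|c|\le1$.

(c) Take orthonormal bases beginning with $q$ in the domain and with $v$ in the range. In these bases $M$ is block triangular. Its diagonal blocks are $v^TMq=\mu$ and the restriction of $M$ to $q^\perp$. Hence $|\det M|=\mu\,\tau_1\cdots\tau_{n-1}=\mu|\det\widehat M|$. By (3.4) and $\log\mu\le\mu-1$,

$$\psi(M)-\psi(\widehat M)=\|Mq\|^2-1-2\log\mu\ge\|Mq\|^2+1-2\mu=\|v-Mq\|^2 .$$

Adding (b) yields $\Phi(M)-\Phi(\widehat M)\ge\|v-Mq\|^2+\|q-Mq\|^2$. Finally,

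$$v-Mv=(I-M)(v-Mq)+M(q-Mq),$$

and $\|I-M\|^2+\|M\|^2\le5L^2$. The Cauchy–Schwarz inequality gives (c). □

The nonlinearity will enter only through left factors. Their size does not involve the preconditioner, and this makes the final bounds uniform in $P_0$. For nonsingular $T$ let

$$\nu(T)=\max\{\|T-I\|,\|T^{-1}-I\|\}.$$

LEMMA 3.3. *Let $M$ and $T$ be nonsingular and let $\nu=\nu(T)$. Then:*

*(a) $e^{-\nu}\sigma_i(M)\le\sigma_i(TM)\le e^{\nu}\sigma_i(M)$ for every $i$;*

*(b) $\sqrt n+\|I-TM\|_F\le e^\nu\big(\sqrt n+\|I-M\|_F\big)$;*

*(c) if $L\ge\max\{1,\|M\|,\|TM\|\}$, then $\Phi(TM)\le\Phi(M)+8nL^2\nu$.*

*Proof.* Part (a) follows from $\|T^{\pm1}\|\le1+\nu\le e^\nu$. Part (b) follows from $I-TM=(I-T)+T(I-M)$ and $\|I-T\|_F\le\sqrt n\,\nu$. For (c), write

$$\Phi(M)=2\big(\|M\|_F^2-\operatorname{tr}M-\log|\det M|\big).$$

When $M$ is replaced by $TM$, the three terms in parentheses, taken with their signs, increase by at most $2nL^2\nu$, $nL\nu$ and $n\nu$, respectively. □

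In the next lemma the subscripts $c$ and $+$ denote the current and the new iterate, and $s=x_+-x_c$.

LEMMA 3.4. *Let assumption 2 hold. Let $x_c\ne x_+$ lie in $\Omega$, with $\|J_c^{-1}\|,\|J_+^{-1}\|\le\beta$. Let $P_c$ be nonsingular and let $P_+$ be given by (2.4). Put $M=J_+P_c$ and $v=y/\|y\|$. There are nonsingular matrices $T$ and $T'$ such that*

$$M=T\,J_cP_c,\qquad J_+P_+=T'\widehat M,\qquad \nu(T)+\nu(T')\le\tfrac52\beta\gamma\|s\| .$$

*Moreover, $y=\bar y$ whenever $\beta\gamma\|s\|\le2/3$.*

*Proof.* Take $T=J_+J_c^{-1}$. Then $T-I=(J_+-J_c)J_c^{-1}$ and $T^{-1}-I=(J_c-J_+)J_+^{-1}$, so $\nu(T)\le\beta\gamma\|s\|$.

Let $d=(J_+s-y)/\|y\|$. By (2.3) and $v^T\widehat M=v^T$,

$$J_+P_+=\widehat M+dv^T=(I+dv^T)\widehat M .$$

Take $T'=I+dv^T$. By (2.4), $\|d\|\le1/2$, so $T'$ is nonsingular and $\nu(T')\le2\|d\|$. The Lipschitz condition gives

$$\|J_+s-\bar y\|\le\tfrac12\gamma\|s\|^2.\tag{3.5}$$

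In the second case of (2.4), $d=0$. In the first case, $\|s\|/\beta\le\|J_+s\|\le\frac32\|y\|$, and (3.5) yields $\|d\|\le\frac34\beta\gamma\|s\|$. This proves the bound on $\nu(T)+\nu(T')$.

If $\beta\gamma\|s\|\le2/3$, the right side of (3.5) is at most $\|s\|/(3\beta)$. Then $\|\bar y\|\ge2\|s\|/(3\beta)$, so the first case of (2.4) applies. □

We can now prove the main result. It makes no assumption on how the steps are computed, so it also covers damped steps.

THEOREM 3.5. *Let assumption 2 hold, and let $x_0,x_1,\dots$ be points of $\Omega$ with $\|J_k^{-1}\|\le\beta$. Let $P_0$ be any nonsingular matrix, define $P_k$ by (2.4), and put*

$$M_k=J_kP_k,\qquad \vartheta_k=\tfrac52\beta\gamma\|s_k\|,\qquad\Theta_k=\sum_{j<k}\vartheta_j .$$

*Then every $P_k$ is well defined and nonsingular, and for all $i$ and $k$,*

$$e^{-\Theta_k}\min\{1,\sigma_i(M_0)\}\le\sigma_i(M_k)\le e^{\Theta_k}\max\{1,\sigma_i(M_0)\},\tag{3.6}$$

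$$\|I-M_k\|_F\le e^{\Theta_k}\|I-M_0\|_F+(e^{\Theta_k}-1)\sqrt n .\tag{3.7}$$

*Suppose also that $\Theta_k\le\Theta<\infty$ for all $k$, and set*

$$\ell=e^{-\Theta}\min\{1,\sigma_n(M_0)\},\qquad L=e^{\Theta}\max\{1,\sigma_1(M_0)\}.\tag{3.8}$$

*Then $\kappa(M_k)\le L/\ell$ for all $k$, and*

$$\sum_{k:\,s_k\ne0}\frac{\|(I-J_{k+1}P_k)y_k\|^2}{\|y_k\|^2}\le5L^2\big(\Phi(M_0)+8nL^2\Theta\big).\tag{3.9}$$

*Proof.* A zero step changes nothing. Otherwise, by Lemma 3.4, $M_{k+1}$ is obtained from $M_k$ by three operations: multiplication by $T$, the map $M\mapsto\widehat M$, and multiplication by $T'$. Here $\nu(T)+\nu(T')\le\vartheta_k$. Each operation preserves nonsingularity, so the sequence is well defined.

Consider the three quantities

$$\max\{1,\sigma_i(M)\},\qquad \max\{1,1/\sigma_i(M)\},\qquad \sqrt n+\|I-M\|_F .$$

By Lemma 3.2(a),(b), the middle operation increases none of them. By Lemma 3.3(a),(b), the other two operations together multiply each of them by at most $e^{\vartheta_k}$. Induction gives (3.6) and (3.7).

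If $\Theta_k\le\Theta$ for all $k$, the same argument shows that the $M_k$ and all intermediate matrices have their singular values in $[\ell,L]$. Part (c) of Lemmas 3.2 and 3.3 then gives

$$\Phi(M_{k+1})\le\Phi(M_k)+8nL^2\vartheta_k-\frac{\|(I-J_{k+1}P_k)y_k\|^2}{5L^2\|y_k\|^2}.$$

Summing over $k$ and using $\Phi\ge0$ proves (3.9). □

Dividing $P_0$ by $\|J_0P_0z\|$, for any unit vector $z$, ensures that $\sigma_n(M_0)\le1\le\sigma_1(M_0)$. With this scaling, (3.6) gives

$$\kappa(J_kP_k)\le e^{2\Theta_k}\kappa(J_0P_0).$$

Bounds of the form (3.6) and (3.7) also hold for a preconditioner that is never updated. Their meaning here is that the secant condition is imposed without losing these guarantees. The gain from updating is (3.9), a condition of Dennis–Moré type: the preconditioner becomes asymptotically exact on $y_k$ before that vector is used to update it.

COROLLARY 3.6. *Let the standard assumptions hold and let $P_0$ be nonsingular.*

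*(a) In the local setting, Theorem 3.5 applies with $\beta=2\alpha$, $\vartheta_k\le10\,\omega r^k$ and $\Theta=10\,\omega/(1-r)$. Moreover, $P_{k+1}\big(F(x_{k+1})-F(x_k)\big)=s_k$ for all $k$.*

*(b) Suppose that the iterates lie in $\Omega$, have nonsingular Jacobians, converge to $x^*$, and satisfy (1.1) with $\eta_k\le\eta<1$ for all large $k$. Then Theorem 3.5 applies with finite $\beta$ and $\Theta$.*

*Proof.* By (3.1) and the Banach lemma, $\|J_k^{-1}\|\le2\alpha$ and $2\alpha\gamma\|s_k\|\le4\omega r^k\le2/3$. With the last assertion of Lemma 3.4, this proves (a). In (b), a tail of the sequence is in the local setting, and only finitely many steps precede it. □

Since $I-P_kJ_k=J_k^{-1}(I-M_k)J_k$, we have

$$\|I-P_kJ_k\|\le\kappa(J_k)\,\|I-M_k\|_F.\tag{3.10}$$

In both cases of the corollary, (1.3) therefore holds with a finite $C$ for every nonsingular $P_0$, and the matrices $P_k^{-1}$ are bounded as well. By (3.7), $C$ tends to zero as $x_0\to x^*$ and $P_0\to J_*^{-1}$ in the local setting. This special case is the conclusion of [2, Theorem 3.6] for the new update.

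To make the bound tend to zero with $k$, we sample further directions at random, as in [8], [18]. Once $x_{k+1}$ is known, draw $z_k$ uniformly from the $n$ coordinate vectors, independently of the past, and set

$$P_k'=\mathcal U(P_k,J_{k+1},P_kz_k,J_{k+1}P_kz_k),\qquad P_{k+1}=\mathcal U(P_k',J_{k+1},s_k,y_k).\tag{3.11}$$

If $s_k=0$, only the second update is skipped.

THEOREM 3.7. *In the local setting, let $P_0$ be any nonsingular matrix and define $P_k$ by (3.11). Let $\ell$ and $L$ be given by (3.8) with $\Theta=10\,\omega/(1-r)$, and put $\lambda=\ell^3/(20nL^4)$. Then the secant condition, (3.6) and (3.7) hold for every realization, and*

$$\mathbb E\,\|I-M_k\|_F^2\le(1-\lambda)^k\Phi(M_0)+80\,nL^2\omega\sum_{j<k}(1-\lambda)^{k-1-j}r^j.\tag{3.12}$$

*In particular, $\|I-P_kJ_k\|\to0$ almost surely.*

*Proof.* Put $M=J_{k+1}P_k$. The first update in (3.11) replaces $M$ by $\widehat M$, formed with $v=Mz_k/\|Mz_k\|$. It thus inserts one more operation of the kind covered by Lemma 3.2 into the proof of Theorem 3.5. Hence (3.6) and (3.7) persist, and all the matrices involved have their singular values in $[\ell,L]$. The second update enforces the secant condition.

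We have $v-Mv=M(I-M)z_k/\|Mz_k\|$, so $\|v-Mv\|\ge(\ell/L)\|(I-M)z_k\|$. Averaging Lemma 3.2(c) over $z_k$ gives

$$\mathbb E_{z_k}\Phi(\widehat M)\le\Phi(M)-\frac{\ell^2}{5nL^4}\|I-M\|_F^2 .$$

From $\log\sigma\ge1-1/\sigma$ we obtain $\sigma^2-1-2\log\sigma\le(1+2/\sigma)(\sigma-1)^2$. Also $\sum_i(\sigma_i(M)-1)^2\le\|I-M\|_F^2$, because $\operatorname{tr}M\le\sum_i\sigma_i(M)$. As $\ell\le1$, it follows that $\Phi(M)\le(4/\ell)\|I-M\|_F^2$. Therefore $\mathbb E_{z_k}\Phi(\widehat M)\le(1-\lambda)\Phi(M)$.

By Lemmas 3.2(c) and 3.3(c), the remaining operations of the step add at most $8nL^2\vartheta_k\le80nL^2\omega r^k$ to $\Phi$. Thus

$$\mathbb E\,\Phi(M_{k+1})\le(1-\lambda)\,\mathbb E\,\Phi(M_k)+80nL^2\omega r^k,$$

which proves (3.12). The right side of (3.12) is summable in $k$, so $\sum_k\|I-M_k\|_F^2$ is finite almost surely. The last assertion follows from (3.10). □

## 4. Notes on implementation

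The matrix $P_k$ is never formed. By (2.3),

$$P_k=P_0+\sum_{j<k}\big(g_jv_j^T+h_ja_j^T\big),\qquad g_j=\frac{s_j}{\|y_j\|}-P_jv_j,\qquad h_j=P_j(\varepsilon_jb_j-a_j).$$

Applying $P_k$ takes one application of $P_0$, $2k$ inner products and $2k$ vector updates. The same holds for the transposes.

Constructing an update takes two products with $J_{k+1}$, one with $J_{k+1}^T$, two applications of $P_k$ and one of $P_k^T$. No bound on singular values has to be known.

### 4.1. The algorithm

Given $x_0$ and a nonsingular $P_0$, repeat the following steps until $\|F(x_k)\|$ is small enough.

1. Apply a Krylov method to $J_kP_ku=-F(x_k)$ until $s_k=P_ku$ satisfies (1.1).
2. Set $x_{k+1}=x_k+s_k$, choose $y_k$ by (2.4), and put $v=y_k/\|y_k\|$.
3. Normalize $P_k^TJ_{k+1}^Tv$ to obtain $q$, and compute $c$, $t$ and $a$ as in Section 2.
4. Compute $P_kv$, $P_ka$ and $P_kb=cP_ka-tP_kv$. Obtain $\varepsilon$ from $a^TJ_{k+1}P_kb$.
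5. Store $g_k,v_k,h_k,a_k$.

Under either hypothesis of Corollary 3.6, the work in step 1 can be bounded. The conjugate gradient method on the normal equations, started from zero, has relative residual at most $2\exp(-2i/\kappa(M_k))$ after $i$ iterations. For $0<\eta_k<1$ it therefore needs at most

$$\Big\lceil \frac{L}{2\ell}\log\frac2{\eta_k}\Big\rceil$$

iterations at Newton step $k$.

For GMRES, the relative residual after $i\le n$ iterations is at most $\prod_{j\le i}\sigma_j(I-M_k)\,\sigma_j(M_k^{-1})$ by [15]. It is therefore at most $\big(\|I-M_k\|_F/(\ell\sqrt i)\big)^i$, which (3.7) bounds uniformly in $k$.

### 4.2. Restart

Storage can be limited as in [2], by discarding the corrections every $k_{\max}$ steps and computing a new nonsingular preconditioner. Theorem 3.5 then applies to each cycle. The matrix $M_0$ is replaced by the preconditioned Jacobian at the restart, and $\Theta_k$ counts only the steps taken since then.

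## 5. Examples

Both examples are solved analytically.

### 5.1. Example 1: a quadratic system

We prove Theorem 3.1(b) with a system whose Newton steps rotate slowly. The hypothesis on $C$ implies $\theta>0$.

Let $D_0=J_*^{-1}B_0-I$. Choose a unit vector $w_0$ with $\|D_0w_0\|=\theta$, and put $p=-D_0w_0/\theta$. Fix an oriented plane containing $w_0$ and $p$. Let $\phi\in[0,2\pi)$ be the angle from $w_0$ to $p$, and let $u_0$ be a unit vector of the plane orthogonal to $w_0$. For $m\ge1$ put

$$N_m=\Big\lfloor\frac{\sqrt{2m\log\max\{1,\theta\}}}{2\pi}\Big\rfloor,\qquad\chi_m=\frac{\phi+2\pi N_m}{m},\qquad c_m=\cos^m\chi_m .$$

Then $m\chi_m^2/2\to\log\max\{1,\theta\}$, so $c_m\to\min\{1,1/\theta\}$. We can therefore fix $m$ such that

$$\theta c_m>C\,|1-\theta c_m|.\tag{5.1}$$

Let $R$ rotate the plane through $\chi_m$ and fix its orthogonal complement. Put $w_j=R^jw_0$ and $u_j=R^ju_0$, so that $w_m=p$. Choose $h$ with $h^Tu_j\ne0$ for $0\le j<m$, and define

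$$F(x)=J_*\big(x+Q(x)\big),\qquad Q(x)=(h^Tx)\,Rx .$$

Since $Q'(x)x=2Q(x)$, Newton's method reads

$$x_{j+1}=(h^Tx_j)\big(I+Q'(x_j)\big)^{-1}Rx_j .$$

Take $x_0=\tau u_0$ and let $\tau\to0^+$. By induction on $j\le m$, the vector $x_j$ is nonzero for small $\tau$, tends to zero, and spans a line that tends to the line of $u_j$. Also $s_j=-x_j+O(\|x_j\|^2)$. In (3.2) we thus have $\hat s_j\hat s_j^T\to u_ju_j^T$ and $f_j\to0$. Consequently

$$J_m^{-1}B_m\to K:=I+D_0(I-u_0u_0^T)\cdots(I-u_{m-1}u_{m-1}^T).$$

Now $(I-u_ju_j^T)w_{j+1}=(\cos\chi_m)\,w_j$, and hence

$$Kp=p+c_mD_0w_0=(1-\theta c_m)\,p .$$

By continuity of eigenvalues, $J_m^{-1}B_m$ has an eigenvalue $z$ that tends to $1-\theta c_m$. For small $\tau$, (5.1) gives $|z-1|>C|z|$. If $B_m$ is nonsingular, then $1-1/z$ is an eigenvalue of $I-B_m^{-1}J_m$ of modulus greater than $C$. □

This lower bound concerns the spectral radius, so it holds in every induced norm and for preconditioning on either side.

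REMARK 5.1. *The last term of (2.3) cannot be dropped. Without it, $D_k=J_*P_k-I$ satisfies*

$$D_{k+1}=D_k(I-v_kv_k^T)+(J_*s_k-y_k)v_k^T/\|y_k\| .$$

*Repeat the construction with this $D_0$, with $F(x)=J_*x+Q(J_*x)$, and with $J_*x_0=\tau u_0$. The vectors $J_*x_j$ follow the recursion above, $v_jv_j^T\to u_ju_j^T$, and $J_mP_m\to K$. Thus, whenever $n\ge2$ and $\|I-J_*P_0\|\ge1$, the inverse Broyden update can give $J_mP_m$ an eigenvalue arbitrarily near zero.*

### 5.2. Example 2: linear systems of order two

For linear $F$, Lemma 3.2(a) says that an update moves no singular value of $JP$ away from $1$. We show that two simpler kinds of secant update cannot guarantee this. In both cases $P=I$ and $y=Js$.

*Rank-one updates.* Let $0<\xi<1$, $\zeta=\sqrt{1-\xi^2}$, and

$$J=\begin{pmatrix}\xi^2&\zeta\\-\xi\zeta&\xi\end{pmatrix},\qquad y=\begin{pmatrix}1\\0\end{pmatrix}.$$

The columns of $J$ are orthogonal, and its singular values are $1$ and $\xi$. Every rank-one secant update has the form $P_+=I+(s-y)z^T$ with $z^Ty=1$. Since $J(s-y)=\zeta\,(\zeta,\xi)^T$,

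$$JP_+=\begin{pmatrix}1&\tau\zeta\\0&\tau\xi\end{pmatrix}\quad\text{for some }\tau\in\mathbb R .$$

Either this matrix is singular, or its condition number satisfies $\kappa+1/\kappa=(1+\tau^2)/(|\tau|\xi)\ge2/\xi$. In the latter case $\kappa(JP_+)\ge(1+\zeta)\,\kappa(JP)$. For small $\xi$, even the best rank-one secant update nearly doubles the condition number.

*Updates that depend only on $P$, $s$ and $y$.* Let $s=(1,0)^T$ and $y=s/2$. These data are consistent with both matrices

$$J_\pm=\frac14\begin{pmatrix}2&\pm1\\0&2\end{pmatrix},\qquad\|J_\pm\|<1 .$$

The secant condition makes the first column of $P_+$ equal to $(2,0)^T$. If the second column is $(p_1,p_2)^T$, the first row of $J_\pm P_+$ is $\big(1,(2p_1\pm p_2)/4\big)$. Requiring $\|J_\pm P_+\|\le1$ for both signs forces $p_1=p_2=0$, so $P_+$ is singular. Further information about $J$, such as the product $J^Ty$, is therefore necessary.

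## 6. Conclusions

For Broyden's update and $n\geq2$, the optimal worst-case local constant in (1.3) is $\theta/(1-\theta)$ when $\theta<1$, and no such constant exists otherwise. The rank-two update (2.3) has no threshold of this kind. From every nonsingular initial preconditioner it satisfies the secant condition, safeguarded for long steps. It also keeps the singular values of $J_kP_k$ and the distance $\|I-J_kP_k\|_F$ within their initial bounds, up to the variation of the Jacobian along the path. Near a regular solution, its randomized version makes $\|I-P_kJ_k\|$ tend to zero almost surely.

These results are for exact arithmetic, and we have not compared running times with those of (1.2). The bound (3.7) is for the Frobenius norm and right preconditioning; passing to left preconditioning by (3.10) costs a factor $\kappa(J_k)$. The rate in Theorem 3.7 is slow for large $n$. Some dependence on $n$ is unavoidable there, since $P_k-P_0$ has rank at most $4k$. Finally, Example 2 excludes exact monotonicity for rank-one updates, but it does not decide whether they can keep the condition number bounded independently of $k$ and $n$.
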